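# Learning to trade efficiently in large double auctions with independent private values

Claude

*Autonomous unpublished manuscript*

## Abstract

Large double auctions are nearly efficient in equilibria with trade. This does not tell us what learning agents achieve: learning need not converge, and never trading is itself an equilibrium without regret. We study the $k$-double auction with $0<k<1$ and a large number $N$ of risk-neutral, single-unit traders. The two market sides are of comparable size, and private values are independent, with discretized densities bounded above and away from zero. We analyze Simultaneous Online Dual Averaging (SODA) with entropic regularization, exact gradients, and vanishing, non-summable step sizes on a sufficiently fine grid. From any fully mixed start, every sufficiently late iterate loses at most a fraction $O(N^{-1/2})$ of the gains from trade. In the long-run average weighted by step size, the fraction lost is $\Theta(N^{-2})$, the optimal rate known from equilibrium theory, and transaction prices are within $O(1/N)$ of the competitive price. Neither symmetry nor convergence is assumed. The rate extends to arbitrary no-regret learners who do not overbid. For them, the upper bound requires that each trader bids truthfully with probability at least $1/N$.

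Keywords: Double auctions, Game theory, No-regret learning

## 1. Introduction

The standard argument for the double auction is that its strategic problems disappear quickly as the market grows. With one buyer and one seller, some efficient trades must be lost (Myerson and Satterthwaite, 1983), and there is a continuum of equilibria with very different welfare (Leininger et al., 1989). With $N$ traders, symmetric equilibria with trade lose only a fraction $O(N^{-2})$ of the gains from trade (Rustichini et al., 1994). No incentive-compatible, individually rational, and budget-balanced mechanism has a better worst-case rate (Satterthwaite and Williams, 2002).

This argument assumes that the traders have found a Bayes-Nash equilibrium (BNE), and that they have found one with trade. Neither assumption is harmless. Equilibrium strategies are rarely known in closed form. Moreover, if all buyers submit the lowest bid and all sellers the highest ask, no single trader can gain by deviating, however large the market is.

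### 1.1. Efficiency without Equilibrium

Bichler et al. (2023b) study the $k$-double auction with two gradient-based learning algorithms, Neural Pseudogradient Ascent and Simultaneous Online Dual Averaging (SODA). They prove local convergence of the first for two traders with uniform priors and linear strategies. In experiments with up to eight traders, learned bids move towards the valuations as both sides grow, which the authors relate to the equilibrium theory of large markets. SODA could not be run with more than four traders.

The link to equilibrium theory is missing, however. Their analysis shows that even the bilateral game is not monotone, so the usual global convergence theorems do not apply. No-regret guarantees do not suffice either, because they allow the market to stay closed. We therefore ask directly whether learning opens the market, and whether it then performs as well as equilibrium theory predicts.

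### 1.2. Contributions

We answer both questions for large markets with comparable numbers of risk-neutral, single-unit buyers and sellers. Priors are independent and may differ across traders. Their densities, or the discretized versions of these, are bounded above and away from zero.

First, we prove a global result for entropic SODA with exact gradients and vanishing, non-summable step sizes on a fine grid (Theorem 1). From any fully mixed initialization, all late iterates are nearly efficient. The step-size-weighted average loses a fraction of exact order $N^{-2}$ of the gains from trade. The algorithm needs no added exploration, and dominated bids need not be removed.

Second, we show that this rate is not specific to SODA (Theorem 2). No-regret learners who do not overbid attain it if each of them bids truthfully with probability at least $1/N$. Conversely, on a sufficiently fine grid or with continuous values, no-regret learners who do not overbid cannot beat it. The lower bound does not follow from mechanism design, because a no-regret outcome need not be incentive-compatible.

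The article proceeds as follows. Section 2 reviews earlier work, and Sections 3 and 4 describe the market and the algorithms. Section 5 states the results, and Section 6 concludes. All proofs are in the appendices.

## 2. Related Literature

We draw on the equilibrium theory of double auctions and on the welfare analysis of learning.

### 2.1. Large Double Auctions

Wilson (1985) and Gresik and Satterthwaite (1989) study the efficiency of trading mechanisms as the number of traders grows. Rustichini et al. (1994) obtain the rate $N^{-2}$ for symmetric equilibria from first-order conditions. Cripps and Swinkels (2006) allow asymmetry, dependent values, and multiple units. They obtain the rate $N^{-2+\alpha}$, for every $\alpha>0$, in all non-trivial equilibria. Their environment is more general than ours, but all of these results assume equilibrium play. An equilibrium is a constant no-regret sequence, and hence a special case of the behavior studied here.

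### 2.2. Learning in Auctions

Summing the gains from fixed deviations to bound welfare is the idea behind smoothness arguments (Roughgarden, 2015), which extend to Bayesian no-regret learning (Hartline et al., 2015). Cole and Tao (2016) and Feldman et al. (2016) apply it to large one-sided auctions with uncertain supply or participation. With binomial supply, for example, Cole and Tao bound the relative loss by $O(\log N/\sqrt N)$. We also use the truthful deviation. In a double auction, however, supply is strategic and its uncertainty can vanish.

The closest dynamic result we know is by Diana et al. (2020), who study call auctions with fixed valuations. They observe that no regret does not guarantee the optimal number of trades, and they reach that number with a version of exponential weights that is modified to favor trading. We consider freshly drawn private values and an unmodified algorithm, and we determine the order of the welfare loss.

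Recent convergence proofs for gradient play concern one-sided markets (e.g., Bichler et al., 2026). In Bertrand competition, no-regret learners can sustain non-competitive prices (Maiti et al., 2026).

Our proofs use three further known ideas: first-order regret bounds for exponential weights (Freund and Schapire, 1997; Foster et al., 2016), the fact that this algorithm nearly best-responds to the past (cf. Braverman et al., 2018), and the resampling of one coordinate to obtain an exchangeable pair (Stein, 1986).

## 3. Economic Model

We describe the traders, the mechanism, and the quantities used to evaluate a strategy profile.

### 3.1. Preliminaries

There are $n_B$ buyers and $n_S$ sellers, and $N=n_B+n_S$. Each seller owns one item and each buyer wants one. Utilities are quasi-linear. Valuations $v_i$ and bids $b_i$ lie in a common set, which is either $[0,1]$ or an equidistant grid in $[0,1]$. A seller's bid is also called an ask.

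**Assumption 1.** *Valuations are independent. For some $\lambda\in(0,1/2]$ and $h\in(0,1/N]$:*

1. *$n_B,n_S\ge\lambda N$.*
2. *$\lambda|I|\le\Pr(v_i\in I)\le|I|/\lambda$ for every trader $i$ and every interval $I\subseteq[0,1]$ of length $|I|\ge h$.*
3. *If a grid is used, its spacing is at most $h$.*

Densities with values in $[\lambda,1/\lambda]$ satisfy the second condition for every $h$. A strategy $\sigma_i$ assigns a distribution over bids to each valuation. Traders randomize independently, and $u_i(\sigma)$ denotes ex-ante utility.

### 3.2. k-Double Auction

All $N$ bids are ranked in decreasing order. At equal bids, buyers rank above sellers, and independent lottery numbers break the remaining ties. The $n_S$ highest-ranked traders are the *holders*, who own the items after the auction. Thus a buyer trades if he is a holder, and a seller trades if she is not. We write $\ell$ for the number of trades.

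Let $q^+$ be the bid of the lowest holder and $q^-$ that of the highest non-holder. All trades take place at the market-clearing price
$$kq^++(1-k)q^-,\qquad 0<k<1.$$
This is the rule of Rustichini et al. (1994). The *competitive price* is the price that results from truthful bids. Bichler et al. (2023b) instead use the bids of the last trading pair, a variant covered in Remark 1.

### 3.3. Efficiency and Regret

Let $L\in[0,N]$ be the maximal gains from trade minus the realized gains. For a profile $\sigma$, define
$$\mathrm{Loss}(\sigma)=\mathbb E L,\qquad \tau(\sigma)=\Pr(\ell\ge1),\qquad \mathrm{Reg}(\sigma)=\sum_i\big[u_i(\mathrm{truthful},\sigma_{-i})-u_i(\sigma)\big].$$
The expected maximal gains from trade are of order $N$ (Appendix A). A loss of order $1/N$ is therefore a fraction of order $N^{-2}$. We write $\mathrm{Dev}(\sigma)$ for the expected distance between the transaction price and the competitive price, counted as zero if there is no trade.

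A buyer *overbids* if $b_i>v_i$, and a seller overbids if $b_i<v_i$. Let $\mathcal B$ be the event that some buyer's bid is at least some seller's ask and that one of these two traders overbids. Put $\omega(\sigma)=\Pr(\mathcal B)$.

## 4. Learning Algorithms

We consider one specific algorithm and one general class.

### 4.1. SODA

SODA (Bichler et al., 2023a) works with a discretized game. Valuations and bids are the midpoints of $M$ equal subintervals of $[0,1]$. We require that $M\ge2N$ and that each point has prior probability in $[2\lambda/M,\,1/(2\lambda M)]$. Parts 2 and 3 of Assumption 1 then hold with $h=2/M$.

Let $u_i^s(v,b)$ be the interim utility of type $v$ who bids $b$ against $\sigma_{-i}^s$. With the entropic regularizer, the iterates are
$$\sigma_i^t(b\mid v)\ \propto\ \sigma_i^1(b\mid v)\,e^{z_i^t(v,b)},\qquad z_i^t(v,b)=\sum_{s<t}\eta_s\,u_i^s(v,b). \tag{1}$$
The initial strategies give positive probability to every bid and are otherwise arbitrary. The common step sizes are positive, with $\eta_t\to0$ and $\sum_t\eta_t=\infty$. This includes the schedule of Bichler et al. (2023b). For a function $f$ of profiles, write
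$$\langle f\rangle_T=\frac{\sum_{t\le T}\eta_tf(\sigma^t)}{\sum_{t\le T}\eta_t}.$$

### 4.2. General No-Regret Learners

In the general model, valuations are drawn afresh in each of $T$ rounds. Before a round, each trader selects a strategy using past observations and private randomness. The feedback is unrestricted and may consist of own payoffs only. We say that *total average regret is at most $\rho\ge0$* if, for all fixed strategies $\beta_1,\dots,\beta_N$,
$$\frac1T\,\mathbb E\sum_{t\le T}\sum_i\big[u_i(\beta_i,\sigma_{-i}^t)-u_i(\sigma^t)\big]\le\rho .$$

## 5. Results

Throughout, $c$, $C$, and $N_0$ denote positive constants that depend only on $k$ and $\lambda$. Their values may change between occurrences.

### 5.1. SODA

**Theorem 1.** *Let Assumption 1 hold with $N\ge N_0$, and let all traders run SODA as specified in Section 4.1. Then:*

*(a) $\limsup_{t\to\infty}\mathrm{Loss}(\sigma^t)\le C\sqrt N$.*

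*(b) $\limsup_{T\to\infty}\langle\mathrm{Loss}\rangle_T\le C/N$ and $\limsup_{T\to\infty}\langle\mathrm{Dev}\rangle_T\le C/N$.*

*(c) If $M\ge CN$, then $\liminf_{T\to\infty}\langle\mathrm{Loss}\rangle_T\ge c/N$.*

The initial profile may be arbitrarily close to the no-trade equilibrium. Part (a) says that SODA leaves this equilibrium and eventually stays away from it, whether or not the strategies converge.

### 5.2. General No-Regret Learners

**Theorem 2.** *Let Assumption 1 hold with $N\ge N_0$. Suppose that no trader overbids and that total average regret is at most $\rho$. Let $\bar L=\frac1T\mathbb E\sum_{t\le T}\mathrm{Loss}(\sigma^t)$.*

*(a) If every type of every trader bids truthfully with probability at least $1/N$ in every round, then $\bar L\le C(1/N+\rho)$.*

*(b) If $h\le c/N$, then $\bar L\ge c/N-C\rho$.*

Part (a) uses only the regret against truthful bidding, to which occasional truthful bids add nothing. Some such condition is necessary, because permanent no-trade has zero regret.

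### 5.3. The Underlying Inequalities

Both theorems rest on statements about arbitrary strategy profiles. In each, Assumption 1 holds and $N\ge N_0$. Let
$$\Gamma=\sum_{\text{non-trading buyers}}(v_i-q^+)_++\sum_{\text{non-trading sellers}}(q^--v_i)_+$$
measure the opportunities that individual traders miss. The first statement says that inefficiency causes regret in proportion to the probability of trade.

**Proposition 1.** *Every profile satisfies*
$$c\,(\mathbb E\Gamma+\tau\,\mathrm{Loss})\le\mathrm{Reg}+C\,(\tau/N+N\omega).$$

The main difficulty is a wide spread between $q^-$ and $q^+$. Such a spread can destroy many trades without giving anybody a profitable deviation. We show that redrawing a single trader turns this event, with comparable probability, into one in which many traders have regret.

The error term $\tau/N$ vanishes with the probability of trade, so rounds without trade do not accumulate error. This allows us to exclude a collapse of the market, however small the share of past rounds with trade.

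**Proposition 2.** *Let $\sigma^s$ be finitely many profiles with weights $\eta_s>0$, and let $A=\sum_s\eta_s\tau(\sigma^s)>0$. Suppose that*
$$\sum_s\eta_s\mathrm{Reg}(\sigma^s)\le\frac AN,\qquad\sum_s\eta_s\omega(\sigma^s)\le\frac A{N^2}. \tag{2}$$
*If a profile $\sigma'$ satisfies*
$$\sum_s\eta_s\sum_i\big[u_i(\mathrm{truthful},\sigma_{-i}^s)-u_i(\sigma_i',\sigma_{-i}^s)\big]\le A, \tag{3}$$
*then $\mathrm{Loss}(\sigma')\le C\sqrt N+N\omega(\sigma')$.*

Finally, too little inefficiency also causes regret. Define $\mathrm{Reg}^\delta$ like $\mathrm{Reg}$, but with buyers deviating to $v_i-\delta$ and sellers to $v_i+\delta$, truncated to the range of feasible bids.

**Proposition 3.** *If $h\le c/N$, there is a $\delta>0$, which is a multiple of the grid spacing if there is a grid, such that every profile satisfies*
$$\mathrm{Reg}^\delta\ge c/N-C\,(\mathrm{Loss}+N\omega).$$

## 6. Conclusions

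In large double auctions with regular independent priors, the optimal efficiency rate does not require equilibrium. SODA opens the market on its own and attains this rate on average. No-regret learners who do not overbid cannot improve on its order.

We do not prove that the strategies converge, and Theorem 1 does not bound the time needed. The constants have not been optimized, so the results do not quantify efficiency in very small markets. It remains open whether every late iterate, and not only the average, attains the rate $N^{-2}$.

## Appendix A. Incentives and Marginal Traders

Put $\kappa=\min\{k,1-k\}$. Reflecting valuations and bids by $x\mapsto1-x$ exchanges the two market sides and replaces $k$ by $1-k$. Every statement about buyers therefore has a counterpart for sellers.

A *run* $\xi$ lists the valuation, bid, and lottery number of every trader. Let $\xi^i$ be the run in which the data of trader $i$ are redrawn independently. The pairs $(\xi,\xi^i)$ and $(\xi^i,\xi)$ have the same distribution.

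### Appendix A.1. A Single Trader

Let $\theta_i\le\theta_i^+$ be the $n_S$-th and the $(n_S-1)$-th highest bid of the traders other than $i$. Both are independent of the data of $i$. We have $\theta_i=q^-$ if $i$ is a holder and $\theta_i=q^+$ otherwise.

A buyer trades if his bid $b$ exceeds $\theta_i$ and does not trade if $b<\theta_i$. If he trades, he pays
$$k\min\{b,\theta_i^+\}+(1-k)\theta_i\ \in[\theta_i,b]. \tag{A.1}$$

**Lemma 1.** *Fix a run and vary only the bid of buyer $i$.*

*(a) Any bid $b\le v_i$ earns at least zero. The truthful bid earns at least $(1-k)(v_i-\theta_i)_+$.*

*(b) If a bid $b\le v_i$ trades, then so does the truthful bid, at an additional cost of at most $\min\{v_i,\theta_i^+\}-\min\{b,\theta_i^+\}$.*

*(c) No bid $b>v_i$ earns more than the truthful bid.*

*Proof.* Parts (a) and (b) follow from (A.1). In (c), if both bids trade, the higher one pays weakly more. If only $b$ trades, then $\theta_i\ge v_i$, so $b$ earns at most zero. □

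Let $x_1\ge x_2\ge\cdots$ be the buyers' valuations and $y_1\le y_2\le\cdots$ the sellers'. Set $x_j=1$ and $y_j=0$ for $j\le0$, and define
$$D=x_{\ell-1}-y_{\ell-1}.$$
Outside $\mathcal B$, nobody who trades overbids. If also $\ell\ge1$, this gives
$$y_{\ell-1}\le y_\ell\le q^-\le q^+\le x_\ell\le x_{\ell-1},\qquad \theta_i^+\le x_{\ell-1}\ \text{ for every trading buyer } i. \tag{A.2}$$
The last inequality holds because the other $\ell-1$ trading buyers bid at least $\theta_i^+$. In particular, $0\le D\le1$ outside $\mathcal B$.

### Appendix A.2. The Competitive Margin

Let $U(p)$ count the buyers with $v_i>p$, and let $S(p)$ count the sellers with $v_i\le p$. Let $P$ be the smallest point of $\{0,1/N,\dots,1\}$ with $U(P)\le S(P)$, and put $P'=P-1/N$.

Set $a=\lambda^3/4$ and $c_1=\lambda^2a/4$. Assumption 1 gives
$$\mathbb EU(a)\ge\tfrac34\lambda^2N,\qquad \mathbb ES(a)\le\tfrac14\lambda^2N,\qquad \mathbb ES(a/2)\ge2c_1N,$$
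together with the reflected bounds. By Hoeffding's inequality, the event
$$\mathcal T=\big\{U(a)>S(a),\ \ U(1-a)<S(1-a),\ \ S(a/2)\ge c_1N,\ \ U(1-a/2)\ge c_1N\big\}$$
has probability at least $1-Ce^{-cN}$.

On $\mathcal T$ we have $P>a$ and $[P',P]\subseteq[a/2,1-a/2]$. Hence $U(P)$ and $S(P')$ are at least $c_1N$. The maximal gains from trade are at least $c_1N/2$ on $\mathcal T$, and so
$$\tau<1/2\quad\Longrightarrow\quad\mathrm{Loss}\ge c_1N/8. \tag{A.3}$$

Fix $K=\lceil192/(\kappa\lambda)\rceil$.

**Lemma 2.** *There is a function $\Xi\ge0$ of the valuations with $\mathbb E\,\Xi^2\le C/N^2$ such that, for all bids, $W=\Xi+L/K$ satisfies*
$$x_{\ell-1}\le P+W,\qquad y_{\ell-1}\ge P-W.$$
*In particular, $D\le2W$.*

*Proof.* Consider the scales $r\in\{1/N,2/N,4/N,\dots\}$. Call $r$ *sparse* if one of the following holds:

- $(P+r,P+2r]$ lies in $[0,1]$ and contains at most $4K$ buyers' valuations.
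- $(P'-2r,P'-r]$ lies in $[0,1]$ and contains at most $4K$ sellers' valuations.

Let $Z\le1$ be twice the largest sparse scale, or $1/N$ if there is none. Put $\Xi=3Z$.

Any $\ell$ trades realize at most $\sum_{j\le\ell}(x_j-y_j)_+$, so $L\ge\sum_{j>\ell}(x_j-y_j)_+$. Suppose that $x_{\ell-1}>P+2Z$, and take the largest scale $r$ with $P+2r<x_{\ell-1}$. Then $r\ge Z$, so $r$ is not sparse. The buyers in $(P+r,P+2r]$ have ranks at least $\ell$, so at least $4K$ of them have a rank $j>\ell$. For each such rank, $j\le U(P)\le S(P)$, and hence $y_j\le P$. By maximality of $r$,
$$L\ge4Kr\ge K(x_{\ell-1}-P).$$
Thus $x_{\ell-1}\le P+2Z+L/K$ in all cases. If $P>0$, then $U(P')>S(P')$, and the same argument gives $y_{\ell-1}\ge P'-2Z-L/K$. For $P=0$ this is trivial. Since $Z\ge1/N$, both claimed inequalities follow.

To bound $Z$, fix a possible value $g$ of $P$. Condition on which of the intervals $[0,g-1/N]$, $(g-1/N,g]$, and $(g,1]$ contains each valuation. Since $U-S$ is non-increasing, this information determines the event $\{P=g,\ U(P)\ge c_1N,\ S(P')\ge c_1N\}$. The valuations remain independent.

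Each buyer above $g$ falls into an interval $(g+r,g+2r]\subseteq[0,1]$ with conditional probability at least $\lambda r$, and likewise for the sellers. On the event above, a Chernoff bound shows that $r$ is sparse with conditional probability at most $Ce^{-cNr}$. Therefore
$$\mathbb EZ^2\le N^{-2}+\sum_r4r^2\,Ce^{-cNr}+\Pr(\mathcal T^c)\le C/N^2.\qquad\square$$

## Appendix B. Inefficiency Causes Regret

### Appendix B.1. Redrawing One Trader

Fix $p\in[0,1]$. Let $X$ count the buyers who bid above $p$, and let $Y$ count the sellers who ask at most $p$. The number of bids above $p$ is $n_S+X-Y$. This gives three cases:

- If $X=Y$, then $q^-\le p<q^+$ and $\ell=X$.
- If $X<Y$, then $q^+\le p$ and $\ell\le Y$.
- If $X>Y$, then $q^->p$ and $\ell\le X$.

A change in one trader's data is a *crossing* if it changes whether that trader's bid exceeds $p$.

**Lemma 3.** *Let $\omega<\lambda/4$. Let $F,G\ge0$ be functions of the run, with $F=0$ unless $X=Y$. Suppose that $G(\xi')\ge F(\xi)$ whenever $\xi'$ arises from $\xi$ by one crossing. Then $\lambda\tau\,\mathbb EF\le5\,\mathbb EG$.*

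*Proof.* We may assume $\tau>0$. Let $\chi_i$ indicate that the change from $\xi$ to $\xi^i$ is a crossing, and put $\nu(\xi)=\sum_i\mathbb E[\chi_i\mid\xi]$. We claim that $\nu\ge\lambda\tau/4$ whenever $X=Y$.

If $X=Y=0$, then $\nu=\mathbb E(X+Y)\ge\tau$, because every run with trade has $X+Y\ge1$.

If $X=Y\ge1$, choose a buyer $i$ counted by $X$ and a seller $j$ counted by $Y$. In a fresh run, $b_i>p\ge b_j$ holds with probability at least $1-\nu(\xi)$. One of $[0,p]$ and $(p,1]$ has length at least $1/2$, so the event $\{v_i\le p\text{ or }v_j>p\}$ has probability at least $\lambda/2$. The two events together imply $\mathcal B$. Hence $\nu(\xi)\ge\lambda/2-\omega\ge\lambda/4$, which proves the claim.

Redrawing one trader changes only one summand of $\nu$. If $F(\xi)>0$, it follows that
$$\nu(\xi^i)\le\nu(\xi)+1\le\frac5{\lambda\tau}\,\nu(\xi).$$
By exchangeability, $\nu(\xi^i)>0$ almost surely when $\chi_i=1$. With the convention $0/0=0$,
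$$\mathbb EF=\sum_i\mathbb E\frac{\chi_iF(\xi)}{\nu(\xi)}\le\frac5{\lambda\tau}\sum_i\mathbb E\frac{\chi_iG(\xi^i)}{\nu(\xi^i)}=\frac5{\lambda\tau}\sum_i\mathbb E\frac{\chi_iG(\xi)}{\nu(\xi)}\le\frac5{\lambda\tau}\,\mathbb EG.\qquad\square$$

Taking $F=\mathbf 1\{X=Y\}$ and $G=1-F$ shows that, if $\omega<\lambda/4$,
$$\Pr(q^->p)+\Pr(q^+\le p)\ge\lambda\tau/6\qquad\text{for every }p\in[0,1]. \tag{B.1}$$

### Appendix B.2. Proof of Proposition 1

We always have $\mathrm{Reg}\ge-N$, $\Gamma\le N$, and $L\le N$. The claim is therefore immediate if $\omega\ge\lambda/4$. Assume $\omega<\lambda/4$.

*Step 1: regret.* Consider a run outside $\mathcal B$. By Lemma 1(a), the gains of the non-trading agents from unilateral truthful bids sum to at least $\kappa\Gamma$.

By Lemma 1(b), a trading buyer can lose from the truthful bid only if $b_i<\theta_i^+$. At most one buyer is in this position. By (A.2), he loses at most $x_{\ell-1}-q^+$. Likewise, at most one seller loses, and she loses at most $q^--y_{\ell-1}$. The two losses sum to at most $D$. Using the trivial bounds on $\mathcal B$, we obtain
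$$\kappa\,\mathbb E\Gamma\le\mathrm{Reg}+\mathbb E[D;\ \ell\ge1,\ \mathcal B^c]+2N\omega. \tag{B.2}$$

*Step 2: loss.* For each level $p$, define
$$F_p=\mathbf 1\{X=Y\}\big(\min\{U,S\}-X-2\big)_+,\qquad G_p=\mathbf 1\{X\ne Y\}\big(\min\{U,S\}-\max\{X,Y\}\big)_+ .$$
A crossing from a run with $X=Y$ makes $X\ne Y$. It lowers $\min\{U,S\}$ by at most one and raises $\max\{X,Y\}$ by at most one. Hence Lemma 3 applies to $F_p$ and $G_p$.

If $X<Y$, then $p\ge q^+$ and at least $U-Y$ non-trading buyers have valuations above $p$. The case $X>Y$ is symmetric. Integrating over $p$ gives $\int_0^1G_p\,dp\le\Gamma$.

The maximal gains from trade equal $\int_0^1\min\{U,S\}\,dp$. The realized gains equal
$$\int_0^1\Big(\#\{\text{trading buyers with }v_i>p\}+\#\{\text{trading sellers with }v_i\le p\}-\ell\Big)dp.$$
Outside $\mathcal B$, the first count is $\ell$ for $p<q^+$, and the second is $\ell$ for $p\ge q^-$. The levels outside $[q^-,q^+)$ thus contribute at most $\Gamma$ to the loss, and
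$$L\le\Gamma+\int_{q^-}^{q^+}\big(\min\{U,S\}-\ell\big)\,dp\le\Gamma+\int_0^1F_p\,dp+2D.$$
The second inequality holds because all levels with $\min\{U,S\}>\ell$ lie in $[y_{\ell-1},x_{\ell-1}]$. Lemma 3 now yields
$$\tau\,\mathrm{Loss}\le\frac6\lambda\,\mathbb E\Gamma+2\tau\,\mathbb E[D;\mathcal B^c]+N\omega. \tag{B.3}$$

*Step 3: combination.* Multiply (B.3) by $\alpha=\kappa\lambda/12$ and add (B.2). This gives
$$\frac\kappa2\,\mathbb E\Gamma+\alpha\tau\,\mathrm{Loss}\le\mathrm{Reg}+\Delta+3N\omega,\qquad \Delta=\mathbb E[D;\ \ell\ge1,\ \mathcal B^c]+\tau\,\mathbb E[D;\mathcal B^c].$$
If $\tau\ge1/2$, Lemma 2 gives $\Delta\le4\,\mathbb EW\le C\tau/N+8\tau\,\mathrm{Loss}/K$, and $8/K\le\alpha/2$. If $\tau<1/2$, then (A.3) gives $\Delta\le2\tau\le\frac\alpha2\tau\,\mathrm{Loss}$ for large $N$. In both cases, the term $\frac\alpha2\tau\,\mathrm{Loss}$ is absorbed by the left-hand side. □

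## Appendix C. Proof of Proposition 2

*Step 1: past prices are concentrated.* Proposition 1 and (2) give
$$\sum_s\eta_s\big(\mathbb E_{\sigma^s}\Gamma+\tau(\sigma^s)\,\mathrm{Loss}(\sigma^s)\big)\le CA/N. \tag{C.1}$$
Call round $s$ *active* if $\tau(\sigma^s)\ge1/2$. By (A.3), the other rounds contribute at most $CA/N^2$ to $A$. The total weight of the active rounds therefore lies in $[A/2,2A]$.

Let $\mu$ be the distribution of a run in an active round drawn with probability proportional to $\eta_s$. Then (C.1), (2), and Appendix A.2 give
$$\mathbb E_\mu L\le C/N,\qquad \mathbb E_\mu W\le C/N,\qquad \mu(\mathcal B)+\mu(\ell=0)\le C/N^2 .$$

Let $e(p)=\mathbb E[U(p)-S(p)]$. Over an interval of length $r\ge1/N$, this function decreases by an amount between $\lambda Nr$ and $Nr/\lambda$. Let $p^*$ be the smallest multiple of $1/N$ with $e(p^*)\le0$. Since $e(a)>0$, we have $|e(p^*)|\le1/\lambda$.

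The variance of $U(p)-S(p)$ is at most $N$. Chebyshev's inequality thus gives $\Pr(|P-p^*|>z/\sqrt N)\le C/z^2$ for $z\ge1$. Put $\gamma=\lambda/32$ and $w=C/\sqrt N$, with $C$ sufficiently large. By Lemma 2 and (A.2),
$$\mu\big(q^-,q^+\in[p^*-w,\,p^*+w]\big)\ge1-\gamma/2. \tag{C.2}$$

*Step 2: a level that matters to both sides.* By (2), rounds with $\omega\ge\lambda/4$ have weight at most $C/N^2$ under $\mu$. Hence (B.1) gives $\mu(q^->x)+\mu(q^+\le x)\ge2\gamma$ for every $x\in[0,1]$.

Let $p$ be the largest number with $\mu(q^-\ge p)\ge\gamma$. Then $\mu(q^->p)\le\gamma$, and so $\mu(q^+\le p)\ge\gamma$. With (C.2), this implies $|p-p^*|\le w$. Since $\theta_i\in\{q^-,q^+\}$, it also implies that, for every trader $i$,
$$\mu(p\le\theta_i\le p+2w)\ge\gamma/2,\qquad\mu(p-2w\le\theta_i\le p)\ge\gamma/2. \tag{C.3}$$

*Step 3: few new bids are on the wrong side of $p$.* In a past run, additionally draw $b_i'\sim\sigma_i'(\cdot\mid v_i)$. Outside $\mathcal B$, the truthful payoff of buyer $i$ exceeds his payoff from $b_i'$ by at least
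$$\kappa\,(v_i-\theta_i)_+\mathbf 1\{b_i'<\theta_i\}-m_i,$$
where $m_i=D$ if $i$ trades in the past run, and $m_i=(v_i-q^+)_+$ otherwise. Indeed, Lemma 1(a) covers bids that do not trade, and Lemma 1(c) covers overbids. In the remaining case, Lemma 1(b) and (A.2) bound the additional cost by $\min\{v_i,\theta_i^+\}-\theta_i\le m_i$.

Including the sellers, $\sum_im_i\le\Gamma+ND\mathbf 1\{\ell\ge1\}$. By Step 1, the expectations of this bound have $\eta$-weighted sum at most $CA$. Here we use $D\le2W$ in active rounds and $D\le1$ in the others. Runs in $\mathcal B$ add an error of at most $2N\sum_s\eta_s\omega(\sigma^s)\le2A/N$. Condition (3) therefore implies
$$\sum_{\text{buyers}}\mathbb E_\mu\big[(v_i-\theta_i)_+\mathbf 1\{b_i'<\theta_i\}\big]\le C.$$

Under $\mu$, the pair $(v_i,b_i')$ is independent of $\theta_i$. By (C.3), the expected number of buyers with $v_i>p+3w$ and $b_i'<p$ is at most $C/w$. The expected number with $p\le v_i\le p+3w$ is at most $3Nw/\lambda$. The same reasoning applies to sellers. Hence
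$$J=\#\{\text{buyers}:b_i'<p\le v_i\}+\#\{\text{sellers}:v_i\le p<b_i'\}$$
satisfies $\mathbb EJ\le C\sqrt N$.

*Step 4: the new profile.* Consider a run of $\sigma'$ outside $\mathcal B$. Let $\bar U$ count the buyers with $v_i\ge p$, and put $j=(\min\{\bar U,S(p)\}-J)_+$. At least $j$ buyers bid $p$ or more, and at least $j$ sellers ask $p$ or less. The $j$ highest-ranked buyers and the $j$ lowest-ranked sellers therefore trade. Their valuations are at least $p$ and at most $p$, respectively. All further trades have non-negative gains.

The maximal gains are at most $\sum_{\text{buyers}}(v_i-p)_++\sum_{\text{sellers}}(p-v_i)_+$. It follows that
$$L\le\bar U+S(p)-2j\le|\bar U-S(p)|+2J.$$
Since $|p-p^*|\le w$, the mean and the standard deviation of $\bar U-S(p)$ are at most $C\sqrt N$ in absolute value. Taking expectations, with $L\le N$ on $\mathcal B$, completes the proof. □

## Appendix D. Proof of Proposition 3

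Let $\varepsilon\in(0,1/2)$ be a constant to be chosen. In Steps 1 to 3, $c$ and $C$ do not depend on it. Put $d=\varepsilon^3/N$, assume $h\le d/2$ and $N\ge\varepsilon^{-3}$, and choose a feasible $\delta\in[\varepsilon/N,2\varepsilon/N]$.

Let $\mathcal E_B$ be the event that the lowest holder is a buyer, and $\mathcal E_S$ the event that the highest non-holder is a seller. We call such a trader a *price setter* and put $\mathcal E=\mathcal E_B\cup\mathcal E_S$. Let $\mathcal H$ be the event that the bid of some price setter differs from the valuation by more than $d$. Let $Q$ count the traders with $|v_i-\theta_i|\le\delta$. By independence, $\mathbb EQ\le2N\delta/\lambda$.

*Step 1: gains from shading.* Consider a buyer in a run outside $\mathcal B$. If he does not trade, the deviation cannot hurt him. If he trades and is counted by $Q$, it costs him at most $\delta$. Any other trading buyer still trades after the deviation and, by (A.1), gains
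$$k\big(q^+-\min\{v_i-\delta,\theta_i^+\}\big).$$
This is non-negative unless he is the price setter. For the price setter it is at least $-(x_{\ell-1}-q^+)$, and it is at least $k\delta/2$ if $v_i-q^+\le d$. Including the sellers, the gains sum to at least
$$\frac{\kappa\delta}2\mathbf 1_{\mathcal E}-2\delta Q-(D+\delta)\mathbf 1_{\mathcal H}. \tag{D.1}$$
On $\mathcal B$ they sum to at least $-N$.

In Steps 2 and 3, assume that
$$\mathrm{Loss}+N\omega\le\varepsilon^9/N. \tag{D.2}$$
The event $\mathcal G=\mathcal T\cap\mathcal B^c\cap\{L\le1,\ W\le a/2\}$ then has probability at least $1-C/N$. On $\mathcal G$, we have $\ell\ge c_1N/4$, because $\ell$ is at least the realized gains from trade. We also have $q^-\ge P-W\ge a/2$.

*Step 2: there is often a price setter.* On $\mathcal G\setminus\mathcal E_S$, the highest non-holder is a buyer. Redraw any of the $\ell$ trading buyers. With probability at least $\lambda a/2$, his new valuation is below $q^-$.

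If his new bid is also below $q^-$, the former highest non-holder becomes the lowest holder, so $\mathcal E_B$ occurs. Otherwise $\mathcal B$ occurs. Summing over the redrawn buyer gives
$$cN\Pr(\mathcal G\setminus\mathcal E_S)\le N\big(\Pr(\mathcal E_B)+\omega\big).$$
Hence $\Pr(\mathcal E)\ge c$ for large $N$.

*Step 3: the price setter is almost truthful.* Consider the runs in $\mathcal G$ in which a buyer $i$ is the price setter and $v_i>q^++d$. Put $I=(q^+,q^++d/2]$.

A seller $j$ with $v_j\in I$ asks more than $q^+$, since $\mathcal B$ does not occur. For such a seller, $q^+=\theta_j^+$, which is independent of $v_j$. The runs with a seller's valuation in $I$ therefore have probability at most $Nd/(2\lambda)$.

Let $\mathcal H'$ consist of the remaining runs under consideration. In such a run, redraw a trading seller $j$. With probability at least $\lambda d/2$, her new valuation lies in $I$. Then either $\mathcal B$ occurs, or she becomes a holder and $i$ becomes the highest non-holder. In the second case, exchanging $i$ and $j$ would gain at least $d/2$, so the new run belongs to
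$$\big\{L\ge d/2,\ \text{and }j\text{ is the only seller with a valuation in }(q^-,q^-+d/2]\big\}.$$
These events are disjoint for different $j$. Summing over $j$ gives
$$cNd\,\Pr(\mathcal H')\le\Pr(L\ge d/2)+N\omega\le2\,\mathrm{Loss}/d+N\omega.$$
By (D.2), $\Pr(\mathcal H')\le C\varepsilon^3$. Adding the reflected case and $\mathcal G^c$ yields $\Pr(\mathcal H)\le C\varepsilon^3$.

Lemma 2 and the Cauchy–Schwarz inequality now give $\mathbb E[(D+\delta);\ \mathcal H,\ \mathcal B^c]\le C\varepsilon^{3/2}/N$. Under (D.2), the bound (D.1) thus implies
$$\mathrm{Reg}^\delta\ge\big(c\varepsilon-C\varepsilon^{3/2}\big)/N .$$

*Step 4: conclusion.* Fix $\varepsilon$ so small that the last expression is positive. This proves the claim under (D.2).

For every profile, (D.1) and Lemma 2 give $\mathrm{Reg}^\delta\ge-C(1/N+\mathrm{Loss}+N\omega)$. If (D.2) fails, then $1/N<\varepsilon^{-9}(\mathrm{Loss}+N\omega)$, and the claim follows after enlarging $C$. □

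## Appendix E. Proofs of the Theorems

### Appendix E.1. Proof of Theorem 1

The market is fixed and $t\to\infty$. Write $\tau_t=\tau(\sigma^t)$, $\omega_t=\omega(\sigma^t)$, and $A_t=\sum_{s<t}\eta_s\tau_s$. Let $\bar\eta=\max_t\eta_t$ and $\Lambda=\max_{i,v,b}\log\big(1/\sigma_i^1(b\mid v)\big)$.

*Step 1: two bounds for exponential weights.* Fix a trader and a type $v$, and drop the index $i$. Let
$$\Phi_t=\log\sum_b\sigma^1(b\mid v)\,e^{z^t(v,b)}.$$
Then $\Phi_1=0$. The mean of $z^t(v,\cdot)$ under $\sigma^t$ exceeds $\Phi_t$ by the relative entropy of $\sigma^t(\cdot\mid v)$ with respect to $\sigma^1(\cdot\mid v)$. Hence
$$\max_bz^t(v,b)-\Lambda\le\Phi_t\le\sum_b\sigma^t(b\mid v)\,z^t(v,b). \tag{E.1}$$

Both $|u^s(v,b)|$ and its square are at most the probability that the bid $b$ trades. Let $\pi_s(v)$ be the probability that type $v$ trades in round $s$, and let $\bar u^s(v)$ be the expected payoff of this type. The inequality $e^x\le1+x+e^{|x|}x^2$ gives
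$$\Phi_{s+1}-\Phi_s\le\eta_s\bar u^s(v)+e^{\bar\eta}\eta_s^2\,\pi_s(v). \tag{E.2}$$
Sum over rounds, use (E.1), average over types, and sum over traders. Since the mean of $\pi_s(v)$ is at most $\tau_s$,
$$\sum_{s<t}\eta_s\mathrm{Reg}(\sigma^s)\le N\Lambda+Ne^{\bar\eta}\sum_{s<t}\eta_s^2\tau_s. \tag{E.3}$$
The same bound holds for $\mathrm{Reg}^\delta$.

*Step 2: $A_t\to\infty$.* Suppose that $A_t$ is bounded. Every type has positive prior probability, so $\sum_s\eta_s\pi_s(v)<\infty$ for every trader and type. By (E.1) and (E.2), all scores $z^t(v,b)$ are bounded above. Truthful scores are non-negative by Lemma 1(a).

Each type therefore bids truthfully with probability bounded away from zero, and so $\tau_t$ is bounded away from zero. This contradicts $\sum_t\eta_t=\infty$. Hence $A_t\to\infty$. Because $\eta_t\to0$, the right-hand side of (E.3) is $o(A_t)$.

*Step 3: overbids become irrelevant.* Fix a buyer $i$ and grid points $v<b$. By Lemma 1(c), $g_t=u_i^t(v,v)-u_i^t(v,b)$ lies in $[0,2]$. The update (1) gives $\sigma_i^t(b\mid v)\le\exp(\Lambda-\sum_{s<t}\eta_sg_s)$. Comparison with $\int_0^\infty e^{-x}dx$ shows that
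$$\sum_t\eta_t\,g_t\,\sigma_i^t(b\mid v)\le e^{\Lambda+2\bar\eta}. \tag{E.4}$$

For the lowest buyer type and the highest seller type, every untruthful bid is an overbid. By Lemma 1(c), these types always bid truthfully with at least their initial probability.

Fix a seller $j$. With probability at least some $\zeta>0$ that does not depend on $t$, all buyers other than $i$ submit the lowest bid and all sellers other than $j$ the highest ask. If in addition $b_j\le b$, the bid $b$ trades at the price $kb+(1-k)b_j$. By Lemma 1(a), it then earns at least $k(b-v)\ge k/M$ less than the truthful bid. Thus
$$g_t\ge\frac{\zeta k}M\,\Pr\nolimits_{\sigma^t}(b_j\le b).$$
Insert this into (E.4), sum over $i,j,v,b$, and add the reflected bound for sellers. The result is $\sum_t\eta_t\omega_t<\infty$.

Each update multiplies every bid probability by at least $e^{-2\eta_t}$, so $\omega_{t+1}\ge e^{-2N\eta_t}\omega_t$. Since $\sum_t\eta_t=\infty$, this gives $\sum_{s\ge t}\eta_s\omega_s\ge\omega_t/(2N)$. Hence $\omega_t\to0$.

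*Step 4: conclusion.* Apply Proposition 2 to the rounds $s<t$ with $\sigma'=\sigma^t$. For large $t$, condition (2) holds by Steps 2 and 3. Condition (3) also holds, because its left-hand side is at most $N\Lambda$ by (E.1). Therefore $\mathrm{Loss}(\sigma^t)\le C\sqrt N+o(1)$, which is (a).

For $N\ge N_0$, part (a) and (A.3) imply that $\tau_t\ge1/2$ for all large $t$. Averaging Proposition 1 and using Steps 2 and 3 gives the first bound in (b).

Outside $\mathcal B$, truthful bids would produce at least $\ell$ trades. If $\ell\ge1$, then (A.2) places both the transaction price and the competitive price in $[y_{\ell-1},x_{\ell-1}]$. Hence $\mathrm{Dev}\le2\,\mathbb EW+\omega\le C/N+\mathrm{Loss}+\omega$, which gives the second bound in (b).

Finally, averaging Proposition 3 and using (E.3) for $\mathrm{Reg}^\delta$ proves (c). □

### Appendix E.2. Proof of Theorem 2

Condition on the strategies selected for round $t$. Since valuations are drawn afresh, Propositions 1 and 3 apply with $\omega=0$.

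In part (a), some buyer with a valuation of at least $2/3$ bids truthfully with probability at least $1-e^{-\lambda^2/3}$. Independently, the same holds for some seller with a valuation of at most $1/3$. Hence $\tau(\sigma^t)\ge c$ in every round. Taking expectations in Proposition 1 and averaging over rounds proves (a). Doing the same with Proposition 3 proves (b). □

**Remark 1.** *Bichler et al. (2023b) set the price to $k$ times the lowest trading buyer's bid plus $1-k$ times the highest trading seller's ask. The allocation is the same as ours. Lemma 1(a), Lemma 1(b), and (A.2) remain valid if $\theta_i^+$ denotes the lowest bid of the other buyers who trade when $i$ does, with value $1$ if there is none. Without overbids, the price still lies in $[y_\ell,x_\ell]$. Lemma 1(c) can fail, but it is used only to handle overbids. If overbids are removed from the action sets, Theorem 1(a), Theorem 1(b), and Theorem 2(a) therefore hold for this price rule as well. We do not claim the lower bounds for it.*
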